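# Oracle inequalities for maximum likelihood in misspecified hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized maximum likelihood from one observation of a random field with $n$ sites, using hidden Markov random fields that need not contain the true distribution. We prove an oracle inequality for the Kullback–Leibler divergence per site, with leading constant $1+\eta$ and a remainder of order (model entropy)$/(\eta n)$, up to logarithmic factors. The models must have bounded degree, bounded interactions and a polynomial lower bound on their emission densities, but they need no mixing or forgetting property. The true distribution must have polynomially bounded conditional densities and a rapidly mixing parallel Gibbs sampler. For data from a hidden ferromagnetic Ising model on $\mathbb Z^d$, the mixing condition holds throughout the high temperature phase. At and below the critical temperature, no selection rule satisfies such an inequality for all $\eta$. For well-specified, forgetting lattice fields with smooth positive emission densities on $[0,1]$, the estimator is minimax adaptive up to logarithmic factors. The proof rests on a dimension-free triangle inequality for the Kullback–Leibler divergence to a mixture of product measures.

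## 1. Introduction

Suppose that a family $Y=(Y_v)_{v\in V}$ of $n$ dependent variables is observed once, and that a distribution $\hat Q$ is fitted to it by maximum likelihood. When the law $P^*$ of $Y$ lies outside the model, one wants $\hat Q$ to describe a fresh copy of $Y$ almost as well as the best element of the model does. This is measured by
$$\mathbf K(Q)=\tfrac1n\,\mathrm{KL}(P^*\|Q).$$
This paper bounds $\mathbf K(\hat Q)$ for hidden Markov random fields, in which $Y$ is a noisy version of an unobserved Markov field on a graph. Such models have been a basic tool of image analysis and spatial statistics since Geman and Geman (1984).

When the graph is a path, they are hidden Markov models, and much is known. Douc and Moulines (2012) proved consistency under misspecification. Lehéricy (2021) proved an oracle inequality for the Kullback–Leibler rate, with a remainder of order dimension$/n$ up to logarithms. His work is our starting point. It truncates the likelihood to a short memory, which requires every model to forget its past, and it proposes hidden Markov fields and graphical models as directions for further research. For well-specified chains, Han, Jiang and Wu (2024) obtained optimal next-symbol prediction without forgetting, using a predictor that lies outside the model.

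For fields, forgetting is a real obstacle. A chain with bounded interactions always forgets, but a field does not. The conditional probabilities of a noisy low temperature Ising model can depend on arbitrarily distant observations (van Enter et al., 2002), and conditioning on the observations can itself create a phase transition (Rebeschini and van Handel, 2015). A likelihood maximizer ranges over such parameters. Consistency theorems are available (Comets and Gidas, 1992; Künsch, Geman and Kehagias, 1995). Rates from one sample are known for fully observed Ising models (Chatterjee, 2007; Dagan et al., 2021), through a pseudo-likelihood that ceases to be local when the field is hidden. We know of no earlier Kullback–Leibler oracle inequality with a fast remainder for hidden fields.

General methods do not supply one. Bounded differences give a remainder of order $n^{-1/2}$. The arguments of Barron and Cover (1991) and Zhang (2006) bound a Rényi divergence of order less than one, and the usual conversion to $\mathrm{KL}$ costs the range of the log-likelihood ratio, here of order $n$.

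Our main result (Theorem 4) shows that noise in the models can replace their forgetting. Here is a simplified version for $V\subset\mathbb Z^d$. Assume that $P^*$ forgets distant observations exponentially fast and has conditional densities at most $n^a$. Assume that the models have bounded interactions and emission densities at least $n^{-a}$. Penalize a model $\mathcal S_M$ of entropy $D_M$ by $\mathrm{pen}(M)=C(\log n)^{d+3}D_M/(\eta n)$. Then, for large $n$ and with probability at least $1-2e^{-t}$,
$$\mathbf K(\hat Q)\le(1+\eta)\inf_M\Big\{\inf_{Q\in\mathcal S_M}\mathbf K(Q)+\mathrm{pen}(M)\Big\}+C'\,\frac{t(\log n)^{d+3}}{\eta n}.$$
The models may be critical, frustrated or at low temperature. The theorem also applies on general graphs, and to completely arbitrary latent laws when the emission densities have bounded ratios.

The key step (Theorem 5) is the inequality
$$\Big|\sqrt{\mathrm{KL}(\mu\|Q)}-\sqrt{\mathrm{KL}(P^*\|Q)}\Big|\le\sqrt{\Gamma\,\big(1+\mathrm{KL}(\mu\|P^*)\big)},$$
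valid for every $\mu$, where $\Gamma$ has no explicit dependence on $n$. It has several relatives. Polyanskiy and Wu (2016) showed that noise makes a log-density Lipschitz, which gives fluctuations of order $\sqrt n$. We replace $n$ by $\mathrm{KL}(P^*\|Q)$. For a convex function $u$ of a Gaussian vector, a theorem of Chen (2023) implies $\mathrm{Var}(u)\le2(\log\mathbb Ee^u-\mathbb Eu)$. This is the closest result we know, and its proof by adapted drifts is a Gaussian counterpart of our coupling. Lee and Ma (2026) give dimension-free comparisons of divergences between Gaussian mixtures with compactly supported mixing laws.

Our proof uses the sequential coupling of Marton (1996), the coding sets of Besag (1974), and the idea of Otto and Villani (2000) of bounding a distance by the entropy dissipated along a dynamics. The new ingredient is a coupling that corrects the law of the observations at quadratic cost while leaving the latent variable untouched.

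Section 2 gives the assumptions, Section 3 the results and Section 4 some open questions. The oracle inequality is proved in Section 5. Appendix A checks the assumptions on lattices, and Appendix B proves the minimax rates and the sharpness of the Ising threshold.

## 2. Notations and assumptions

Throughout, $V$ is a set of $n\ge3$ sites and $G$ is a graph on $V$. A set of sites is *independent* if it contains no edge of $G$. The observation space $\mathcal Y$ is Polish and carries a probability measure $\lambda$. We use the following notations.

- $y_A=(y_v)_{v\in A}$ and $A^c=V\setminus A$.
- $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.
- $p^*$ and $q$ are the densities of $P^*$ and $Q$ with respect to $\lambda^{\otimes V}$. Their marginal densities are assumed positive and finite.
- Total variation distances take values in $[0,1]$.
- When $V\subset\mathbb Z^d$, $G$ is the nearest neighbor graph and $|u-v|$ is the supremum distance.

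### 2.1 Hidden Markov random fields

A hidden Markov random field (HMRF) on $G$ is given by a hidden field $X$, with values in a Polish state space and law proportional to
$$\exp\Big(\sum_{uv\text{ edge}}\phi_{uv}(x_u,x_v)\Big)\prod_v\alpha_v(dx_v),$$
where the $\alpha_v$ are probability measures. Given $X$, the $Y_v$ are independent with positive *emission densities* $\gamma_{X_v}$. We write $\bar\gamma_v=\int\gamma_x\,\alpha_v(dx)$. The interactions are *bounded by $J$* if $|\phi_{uv}|\le J$.

The hidden Ising model has states $\pm1$ and $\phi_{uv}(x,x')=\beta xx'$ with $\beta\ge0$. Its critical inverse temperature on $\mathbb Z^d$ is denoted by $\beta_c$.

### 2.2 The model selection estimator

Let $(\mathcal S_M)_{M\in\mathcal M}$ be a finite family of sets of distributions on $\mathcal Y^V$. The estimator $(\hat M,\hat Q)$ is any measurable maximizer, up to an error $1/n$, of
$$(M,\,Q\in\mathcal S_M)\longmapsto\tfrac1n\log q(Y)-\mathrm{pen}(M).$$

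### 2.3 Assumptions on the true distribution

For $S\subset V$, let $H_S$ be the Markov kernel that keeps $y_{S^c}$ and redraws $y_S$ from $P^*(\cdot\mid y_{S^c})$. A *schedule of length $T$* is a sequence $S_1,\dots,S_T$ of independent sets, each satisfying
$$\Big|\log p^*(y_S\mid y_{S^c})-\sum_{v\in S}\log p^*(y_v\mid y_{S^c})\Big|\le\frac1T\qquad\text{for all }y.\tag{1}$$

**[A⋆mix]** There is a schedule of length $T$ such that $H=H_{S_1}\cdots H_{S_T}$ satisfies $\|H(y,\cdot)-H(y',\cdot)\|_{TV}\le1/n$ for all $y,y'$.

Thus $T$ is the mixing time of a Gibbs sampler that updates many sites at once. The sampler is used only in the proofs.

If $P^*$ is Markov on $G$, the left side of (1) vanishes for every independent set. If in addition $G$ has bounded degree and Dobrushin's condition holds, sweeping through the classes of a proper coloring gives $T=O(\log n)$. For lattice fields that are not Markov, we use a spatial version of Lehéricy's forgetting assumption.

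**[A⋆forget]** $V\subset\mathbb Z^d$, and there are $C_*>0$ and $\rho_*\in(0,1)$ such that, for all $v\in V$, $A\subset V\setminus\{v\}$ and integers $k\ge0$,
$$|\log p^*(y_v\mid y_A)-\log p^*(y_v\mid y'_A)|\le C_*\rho_*^k$$
whenever $y_A$ and $y'_A$ agree within distance $k$ of $v$.

**Lemma 1.** *Under [A⋆forget], assumption [A⋆mix] holds with $T\le C(\log n)^{d+2}$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $d$, $C_*$ and $\rho_*$.*

**Lemma 2.** *An HMRF on $V\subset\mathbb Z^d$ with interactions bounded by $J$ satisfies [A⋆forget] in each of the following cases:*

*(a) $d=1$;*

*(b) $2d\tanh J<1$;*

*(c) it is a hidden Ising model with $d\ge2$ and $\beta<\beta_c$.*

*The constants depend only on $d$ and on $J$ or $\beta$. They do not depend on $V$, the $\alpha_v$ or the emission densities.*

Both lemmas are proved in Appendix A.

### 2.4 Model assumptions

Fix $R\ge1$ and $L\ge0$. For each $Q\in\bigcup_M\mathcal S_M$, we require positive functions $(b_v)_{v\in V}$ on $\mathcal Y$, which may depend on $Q$, with the next two properties.

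**[Anoise]** For every independent set $S$ and every $y_{S^c}$, the law $Q(\cdot\mid y_{S^c})$ of $Y_S$ is a mixture $\int\bigotimes_{v\in S}g_{v,z}\,\nu(dz)$ of products of probability densities satisfying $b_v\le g_{v,z}\le Rb_v$.

**[Atail]** $p^*(y_v\mid y_{V\setminus\{v\}})\le e^Lb_v(y_v)$ for all $v$ and $y$.

Nothing is assumed about the mixing measure $\nu$. Taking singletons in [Anoise] and using the chain rule gives
$$p^*\le e^{nL}\prod_vb_v\le e^{nL}q.\tag{2}$$

**Lemma 3.** *Assumption [Anoise] holds in the following cases.*

*(a) $Q$ is an HMRF with interactions bounded by $J$ on a graph of maximal degree $\Delta$. One may take $R=e^{4\Delta J}$ and $b_v=e^{-2\Delta J}\bar\gamma_v$.*

*(b) Given a latent variable with an arbitrary law, the $Y_v$ are independent with densities between $b_v$ and $Rb_v$.*

*Proof.* In case (a), take $z=x_{S^c}$. Given $X_{S^c}$ and $Y_{S^c}$, the $X_v$ for $v\in S$ are independent, and their densities with respect to $\alpha_v$ lie in $[e^{-2\Delta J},e^{2\Delta J}]$. In case (b), conditioning on $y_{S^c}$ changes only the law of the latent variable. ∎

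Case (b) includes any distribution on $\{\pm1\}^V$ observed through independent flips of probability $\varepsilon\le1/2$, with $R=1/\varepsilon$. Hard constraints and long range dependence are therefore allowed.

**[Aentropy]** Each $\mathcal S_M$ has a finite subset $\mathcal N_M$ such that every $Q\in\mathcal S_M$ satisfies $\|\log(q/q')\|_\infty\le1$ for some $Q'\in\mathcal N_M$. The numbers $D_M\ge1$ satisfy $\sum_M|\mathcal N_M|e^{-D_M}\le1$.

For a smoothly parametrized model, $D_M$ is of order $\log n$ times the dimension. Section 3.2 gives an example.

## 3. Main results

From now on,
$$\Gamma=72^2\,T\,(R+L).$$

### 3.1 Oracle inequality

**Theorem 4.** *Assume [A⋆mix], [Anoise], [Atail] and [Aentropy].*

*(i) Let $\eta\in(0,1]$ and $\mathrm{pen}(M)\ge6\Gamma D_M/(\eta n)$. For all $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\mathbf K(\hat Q)\le(1+\eta)\inf_M\Big\{\inf_{Q\in\mathcal S_M}\mathbf K(Q)+\mathrm{pen}(M)\Big\}+\frac{37\,\Gamma t}{\eta n}.$$

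*(ii) With the penalty $\mathrm{pen}(M)=2D_M/n$, which involves no unknown constant,*
$$\mathbb E\,\mathbf K(\hat Q)\le80\,\Gamma\inf_M\Big\{\inf_{Q\in\mathcal S_M}\mathbf K(Q)+\frac{D_M}n\Big\}.$$

The version in the introduction follows from Lemmas 1 and 3, with $L=O(\log n)$.

For $d=1$, the theorem does not contain that of Lehéricy (2021). We do not assume stationarity, but our forgetting condition is two-sided, our tail condition is uniform, and our loss is the divergence at size $n$ rather than its limit.

Theorem 4 is a consequence of the following statement about a single distribution.

**Theorem 5.** *Assume [A⋆mix], and let $Q$ satisfy [Anoise] and [Atail]. For every $\mu$ with $\mathrm{KL}(\mu\|P^*)<\infty$,*
$$\Big|\sqrt{\mathrm{KL}(\mu\|Q)}-\sqrt{\mathrm{KL}(P^*\|Q)}\Big|\le\sqrt{\Gamma\big(1+\mathrm{KL}(\mu\|P^*)\big)}.\tag{3}$$
*Consequently, $F_Q=\log(p^*/q)$ satisfies, for each sign and all $t>0$,*
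$$P^*\Big(\pm\big(F_Q-\mathrm{KL}(P^*\|Q)\big)>2\sqrt{\Gamma(1+t)\,\mathrm{KL}(P^*\|Q)}+\Gamma(1+t)\Big)\le e^{-t}.\tag{4}$$

**Remark.** The dependence on $R$ in (3) is optimal up to a logarithm. Let $n$ be even and let $P^*$ be uniform on $\{\pm1\}^n$, with $G$ empty and $T=1$. Let $Q$ be the law of a uniform string of sum zero after independent flips of probability $\varepsilon=1/R$.

The ratio $q(y)/p^*(y)$ is the probability that a noisy copy of $y$ has sum zero, divided by the $P^*$-probability of sum zero. It is at most $C\varepsilon^{-1/2}$, so $\mathrm{KL}(Q\|P^*)=O(\log R)$. On the other hand, the central limit theorem and lower semicontinuity give
$$\liminf_n\mathrm{KL}(P^*\|Q)\ge\mathrm{KL}\big(N(0,1)\,\|\,N(0,4\varepsilon(1-\varepsilon))\big)\sim R/8\qquad(R\to\infty).$$
Taking $\mu=Q$ shows that (3) requires $\Gamma\ge cR/\log R$.

### 3.2 Minimax adaptive estimation

Let $V\subset\mathbb Z^d$, let $\mathcal Y=[0,1]$ with Lebesgue measure, and fix $J$. An HMRF with $K$ states is *homogeneous* if all $\alpha_v$ equal one positive vector $\alpha$ and $\phi_{uv}$ depends only on the direction of the edge.

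For $K,M\le n$, let $\mathcal S_{K,M}$ consist of the homogeneous HMRFs with $K$ states such that:

- the interactions are bounded by $J$;
- $\alpha(x)\propto e^{\theta_x}$ with $|\theta_x|\le n$;
- $\gamma_x\propto e^{u_x}$, where $u_x$ is a polynomial of degree less than $M$ with $\|u_x\|_\infty\le\log n$.

We use the penalty $\mathrm{pen}(K,M)=8(dK^2+K+KM)\log n/n$.

**Corollary 6.** *Let $P^*$ be a homogeneous HMRF with $K^*$ states and interactions bounded by $J$, in one of the cases of Lemma 2. Suppose that its emission densities satisfy $\gamma^*_x\ge1/B$ and have Hölder norm $\|\gamma_x^*\|_{C^s}\le B$, for some $s>0$. Then, for large $n$,*
$$\mathbb E\,\mathbf K(\hat Q)\le C(\log n)^{d+4}\,n^{-2s/(2s+1)},$$
*uniformly over such emission densities.*

*Conversely, keep the hidden field fixed and let the emission densities range over any $C^s$-neighborhood of $(\gamma_x^*)_x$. Every estimator, with values in the model or not, has maximal risk at least $c\,n^{-2s/(2s+1)}$ for large $n$. The constants $c,C>0$ do not depend on $V$.*

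The estimator uses neither $K^*$ nor $s$. Lehéricy (2021) asked whether having more hidden states can improve the minimax rate. In the present setting it cannot improve the exponent, even locally around distinct emission densities.

### 3.3 The role of the mixing assumption

Some assumption on $P^*$ is needed, and for the Ising model ours gives the exact threshold.

Let $d\ge2$ and $V=\{1,\dots,N\}^d$. Let $P_h$ be the hidden Ising model with $\alpha_v(x)\propto e^{hx}$, in which each spin is flipped with probability $1/4$. Let $Q_\pm$ be the product measures with marginals proportional to $e^{\pm y}$. Call $A\in[1,n]$ *attainable* if, for every $\eta\in(0,1]$, some estimator $\hat Q\in\{Q_+,Q_-\}$ satisfies
$$\mathbb E\,\mathbf K(\hat Q)\le(1+\eta)\min_\pm\mathbf K(Q_\pm)+\frac A{\eta n}\qquad\text{whenever }P^*=P_h,\ |h|\le1.$$

**Proposition 7.** *If $\beta<\beta_c$, then $C(\log n)^{d+2}$ is attainable for large $n$, with $C=C(d,\beta)$. If $\beta\ge\beta_c$, every attainable $A$ is at least $c\,n^{1/d}$, with $c=c(d)>0$.*

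Without mixing, the estimator still describes the same system after it has evolved for some time.

**Proposition 8.** *Assume [Anoise], [Atail] and [Aentropy]. Take any schedule of length $T$, and draw $Y'$ from $H_{S_1}\cdots H_{S_T}(Y,\cdot)$. With the penalty of Theorem 4(i),*
$$\frac1n\,\mathbb E\log\frac{p^*(Y')}{\hat q(Y')}\le(1+\eta)\inf_M\Big\{\inf_{Q\in\mathcal S_M}\mathbf K(Q)+\mathrm{pen}(M)\Big\}+\frac{3\Gamma}{\eta n}.$$

When $P^*$ is Markov on $G$, this holds at every temperature and for every sequence of independent sets.

## 4. Perspectives

Our loss is the divergence on the observed set of sites. For a box in $\mathbb Z^d$, the usual comparison with the infinite volume divergence rate costs a boundary term of order $n^{-1/d}$. We do not know when that term can be avoided for models with several phases.

For a true HMRF, Lemma 2 uses decay of correlations conditionally on the observations. It would be useful to know whether mixing of the hidden field alone suffices on $\mathbb Z^d$, and whether a single low temperature phase can be treated.

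Finally, the likelihood of a field is in general hard to compute, and our results are statistical only. Extending them to variational approximations would require a coupling that respects the variational family.

## 5. Proof of the oracle inequality

### 5.1 Overview of the proof

We prove (3) first for one site, then for product measures, and then along the Gibbs sampler. The three lemmas below are proved in Section 5.2.

**Lemma 9.** *Let $b$ be a positive function, and let $(f,g)$ be a random pair of probability densities with $b\le g\le Rb$. Let $\mu$ and $\pi\le e^Lb$ be probability densities, and let $(p,p')$ be either $(\mu,\pi)$ or $(\pi,\mu)$. Suppose that $\mathbb Ef=p$. There is a Markov kernel $\kappa$, depending only on $(p,p')$, such that $p\kappa=p'$ and*
$$\sqrt{\mathbb E\,\mathrm{KL}(f\kappa\|g)}\le\sqrt{\mathbb E\,\mathrm{KL}(f\|g)}+24\sqrt{(R+L)\,\mathrm{KL}(\mu\|\pi)}.$$

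The randomness of $(f,g)$ will come from the latent variable. Since $\kappa$ does not depend on it, the lemma can be applied to one site after another.

**Lemma 10.** *Let $Q=\int\bigotimes_{v\in S}g_{v,z}\,\nu(dz)$ with $b_v\le g_{v,z}\le Rb_v$, and let $\pi=\bigotimes_{v\in S}\pi_v$ with $\pi_v\le e^Lb_v$. If $\mathrm{KL}(\mu\|\pi)<\infty$, then*
$$\Big|\sqrt{\mathrm{KL}(\mu\|Q)}-\sqrt{\mathrm{KL}(\pi\|Q)}\Big|\le24\sqrt{(R+L)\,\mathrm{KL}(\mu\|\pi)}.$$

**Lemma 11.** *Let $Q$ satisfy [Anoise] and [Atail], and let $H$ be the kernel of any schedule of length $T$. If $\mathrm{KL}(\mu\|P^*)<\infty$, then*
$$\Big|\sqrt{\mathrm{KL}(\mu\|Q)}-\sqrt{\mathrm{KL}(\mu H\|Q)}\Big|\le48\sqrt{T(R+L)\big(1+\mathrm{KL}(\mu\|P^*)\big)}.$$

**Proof of Theorem 5.** A Markov kernel contracts $\mathrm{KL}$ by at least its total variation contraction coefficient (Del Moral, Ledoux and Miclo, 2003). Since $P^*H=P^*$, [A⋆mix] gives $\mathrm{KL}(\mu H\|P^*)\le\mathrm{KL}(\mu\|P^*)/n$.

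Regard $\mathcal Y^V$ as a single site and $Q$ as a mixture with one component. By (2), Lemma 10 applies with $b=q$ and $\pi=P^*$, and with $(1,nL)$ in place of $(R,L)$. Thus
$$\Big|\sqrt{\mathrm{KL}(\mu H\|Q)}-\sqrt{\mathrm{KL}(P^*\|Q)}\Big|\le24\sqrt{(1+nL)\,\mathrm{KL}(\mu\|P^*)/n}.$$
Adding the bound of Lemma 11 proves (3).

Write $\mathsf K=\mathrm{KL}(P^*\|Q)$ and $\psi(x)=2\sqrt{\Gamma(1+x)\mathsf K}+\Gamma(1+x)$. Let $E$ be an event of probability $e^{-x}$, and take $\mu=P^*(\cdot\mid E)$. Then
$$\mathrm{KL}(\mu\|P^*)=x,\qquad\mathrm{KL}(\mu\|Q)=x+\mathbb E[F_Q\mid E].$$
By (3), the second quantity lies between $\mathsf K-2\sqrt{\Gamma(1+x)\mathsf K}$ and $\mathsf K+\psi(x)$. Hence $|\mathbb E[F_Q\mid E]-\mathsf K|\le\psi(x)$. If the event in (4) has probability $e^{-x}>0$, this forces $\psi(t)<\psi(x)$, that is, $x>t$. ∎

**Proof of Theorem 4.** Write $\mathsf K(Q)=n\mathbf K(Q)$. Let $Q'\in\mathcal N_{\hat M}$ approximate $\hat Q$ as in [Aentropy]. Then $\mathsf K(\hat Q)\le\mathsf K(Q')+1$, and for each fixed $M$ and $Q\in\mathcal S_M$,
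$$F_{Q'}(Y)+n\,\mathrm{pen}(\hat M)\le F_Q(Y)+n\,\mathrm{pen}(M)+2.\tag{5}$$

For $\varepsilon\in(0,1]$ we have $\psi(t)\le\varepsilon\mathsf K+2\Gamma(1+t)/\varepsilon$. Apply (4) at level $t+D_{M'}$ to each point of each net $\mathcal N_{M'}$. With probability at least $1-e^{-t}$,
$$(1-\varepsilon)\mathsf K(Q')\le F_{Q'}(Y)+2\Gamma(1+t+D_{\hat M})/\varepsilon.\tag{6}$$

(i) Take $\varepsilon=\eta/3$, and let $(M,Q)$ attain the infimum up to $1/n$. Combine (5), (6) and the upper deviation bound (4) for $Q$. The penalty absorbs the term in $D_{\hat M}$, so with probability at least $1-2e^{-t}$,
$$(1-\varepsilon)\mathsf K(Q')\le(1+\varepsilon)\mathsf K(Q)+n\,\mathrm{pen}(M)+2+4\Gamma(1+t)/\varepsilon.$$
The claim follows from $(1+\varepsilon)/(1-\varepsilon)\le1+\eta$, $1/(1-\varepsilon)\le3/2$ and $\Gamma\ge6$.

(ii) Let $W$ be the right side of (5). Every fixed $Q''$ satisfies $\mathbb Ee^{-F_{Q''}}=1$. By Markov's inequality and a union bound, $F_{Q'}(Y)\ge-D_{\hat M}-t$ with probability at least $1-e^{-t}$. On this event, (5) gives $D_{\hat M}\le W+t$.

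Also $F_{Q'}(Y)\le W$. With $\varepsilon=1/2$, (6) therefore yields
$$\mathsf K(Q')\le(2+8\Gamma)W+8\Gamma+16\Gamma t$$
with probability at least $1-2e^{-t}$. Integrate over $t$, and use $\mathbb EW=\mathsf K(Q)+2D_M+2$ and $D_M\ge1$. ∎

**Proof of Proposition 8.** The pair $\xi=(\hat M,Q')$ takes finitely many values. Let $j$ be one of them, of probability $e^{-x_j}>0$, and let $\mu_j=P^*(\cdot\mid\xi=j)$. On $\{\xi=j\}$, Lemma 11 gives
$$\mathbb E[F_{Q'}(Y')\mid\xi=j]\le\mathrm{KL}(\mu_jH\|Q')\le(1+\eta)\big(x_j+\mathbb E[F_{Q'}(Y)\mid\xi=j]\big)+\frac{2\Gamma}\eta(1+x_j).$$
The mean of $x_\xi$ is the entropy of $\xi$, which is at most $\mathbb ED_{\hat M}$ by [Aentropy]. Averaging over $j$ gives
$$\mathbb EF_{Q'}(Y')\le(1+\eta)\,\mathbb E\big[F_{Q'}(Y)+n\,\mathrm{pen}(\hat M)\big]+2\Gamma/\eta.$$
Conclude with (5) and $F_{\hat Q}\le F_{Q'}+1$. ∎

### 5.2 Proofs

#### 5.2.1 Proof of Lemma 9

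Let $\mathsf d(u,g)=u\log(u/g)-u+g$. This function is nonnegative and jointly convex, and its integral is $\mathrm{KL}$ when $u$ and $g$ are probability densities. With $l=\log(u/g)$, elementary calculus gives
$$u(l^-)^2\le2\mathsf d,\qquad g(l^+)^2\le2\mathsf d,\qquad(u-g)\,l^+\le2\mathsf d,\qquad ul\le2\mathsf d\ \text{ if }l\ge2.\tag{7}$$

**The kernel.** Put $a=\min(1,p'/p)$, with $a=1$ where $p=0$. Put $r=(p'-p)^+$ and $\delta=\int r=\int(1-a)p$. Define $\kappa$ by its action on probability densities:
$$f\kappa=\frac{af+\delta_f\,p'+r}{1+\delta},\qquad\delta_f=\int(1-a)f.$$
With probability $1/(1+\delta)$, this kernel keeps $y$ with probability $a(y)$ and otherwise redraws it from $p'$. With the remaining probability, it draws from $r/\delta$. Since $ap+r=p'$, we have $p\kappa=p'$.

Write $f'=f\kappa$ and
$$A=\mathbb E\,\mathrm{KL}(f\|g),\quad\tilde A=\mathbb E\!\int\!\mathsf d(af,g),\quad A'=\mathbb E\,\mathrm{KL}(f'\|g),\quad B=\mathrm{KL}(\mu\|\pi).$$
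We may assume that $A$ and $B$ are finite. Since $\int(\sqrt p-\sqrt{p'})^2\le B$,
$$\chi:=\int(1-a)^2p\le\min(1,4B),\qquad\int\frac{r^2}{p'}\le4B.\tag{8}$$

**Step 1: removing mass.** From $\log a\le a-1$ we get
$$\mathsf d(af,g)-\mathsf d(f,g)\le(1-a)f\,\big(\log(f/g)\big)^-+(1-a)^2f.$$
By (7), Cauchy–Schwarz and $\mathbb Ef=p$, it follows that $\tilde A\le A+\sqrt{2A\chi}+\chi$. Hence
$$\sqrt{\tilde A}\le\sqrt A+2\sqrt B.\tag{9}$$

**Step 2: a weighted bound.** Let $l'=\log(f'/g)$ and $w=R+(\log(p'/b))^+$. We claim that, pointwise on $\mathcal Y$,
$$p'\,\mathbb E\big[(l'^+)^2\big]\le16\,w\,\mathbb E\,\mathsf d(f',g).\tag{10}$$
Where $p'\le e^2Rb$, we have $p'\le e^2Rg$, and (10) follows from (7) since $2e^2\le16$.

Elsewhere, put $x=p'/b$ and $\sigma=\log(x/R)\ge2$. The function $u\mapsto\log^2(e+u)$ is concave on $[0,\infty)$, and $\mathbb Ef'=p'$. Using $\log^2R\le R$, we obtain
$$\mathbb E\big[(l'^+)^2\big]\le\log^2(e+x)\le4\log^2x\le8\sigma^2+8\log^2R\le8\sigma w.$$
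By joint convexity, (7) and $\mathbb Eg\le Rb$,
$$\mathbb E\,\mathsf d(f',g)\ge\mathsf d(p',\mathbb Eg)\ge p'\sigma/2.$$
This proves (10).

**Step 3: the size of the added mass.** Cauchy–Schwarz gives $\mathbb E\delta_f^2\le\chi$, so
$$\Xi:=\mathbb E\int\frac{w\,(\delta_fp'+r)^2}{p'}\le2\chi\int wp'+2\int\frac{wr^2}{p'}.$$
If $p'=\pi$, then $w\le R+L$, and (8) gives $\Xi\le16(R+L)B$.

If $p=\pi$, then $w\le R+L+(\log(p'/p))^+$. In this case $\int p'(\log(p'/p))^+\le B+1$. Also $\int(r^2/p')(\log(p'/p))^+\le2B$, by (7) and $r\le p'$. In both cases,
$$\Xi\le16(R+L)B+2\chi(B+1)+4B\le30(R+L)B.\tag{11}$$
These bounds also show that $\int wp'<\infty$. Since $f'\le f+2p'$, it follows that $A'<\infty$.

**Step 4: adding mass.** By convexity, $\mathsf d(f',g)-\mathsf d(af,g)\le(f'-af)\,l'$, with both sides zero where $f'=0$. Moreover $f'-af=\delta_fp'+r-\delta f'$ and $\int f'l'\ge0$. By Cauchy–Schwarz and (10),
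$$A'\le\tilde A+\mathbb E\int(\delta_fp'+r)\,l'^+\le\tilde A+4\sqrt{\Xi A'}.$$
Thus $\sqrt{A'}\le\sqrt{\tilde A}+4\sqrt\Xi$. The lemma follows from (9) and (11), since $2+4\sqrt{30}<24$. ∎

#### 5.2.2 Proof of Lemma 10

Both divergences to $Q$ are finite, because $\pi\le e^{|S|L}Q$. Order the sites, and let $(P,P')$ be $(\mu,\pi)$ or $(\pi,\mu)$. Let $\bar Q$ be the joint law $\nu(dz)\bigotimes_vg_{v,z}$.

Draw $Y$ from $P$, and then draw $Z$ from the conditional law given $Y$ under $\bar Q$. The divergence from the law of $(Z,Y)$ to $\bar Q$ equals $\mathrm{KL}(P\|Q)$. Let $f_v$ be the conditional density of $Y_v$ given $(Z,Y_{<v})$. The chain rule gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(\mathrm{law}(Z)\|\nu)+\sum_v\mathbb E\,\mathrm{KL}(f_v\|g_{v,Z}).\tag{12}$$

We now build $Y'$ one site at a time. Let $p_v$ be the conditional density at site $v$ under $P$ given the past $Y_{<v}$. Let $p'_v$ be the one under $P'$ given the past $Y'_{<v}$. Let $\kappa_v$ be the kernel of Lemma 9 for $(p_v,p_v')$. Draw $Y'_v$ from $\kappa_v(Y_v,\cdot)$ using fresh randomness.

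Put $\mathcal F_v=\sigma(Y_{<v},Y'_{<v})$. Given $Y_{<v}$, the vector $Y'_{<v}$ is independent of $(Z,Y_v)$. Consequently:

- $\mathbb E[f_v\mid\mathcal F_v]=p_v$;
- given $\mathcal F_v$ and $Z$, the density of $Y'_v$ is $f_v\kappa_v$;
- given $\mathcal F_v$, the density of $Y'_v$ is $p_v\kappa_v=p_v'$.

The last point shows that $Y'$ has law $P'$. By data processing, the chain rule for $(Z,Y')$ and convexity,
$$\mathrm{KL}(P'\|Q)\le\mathrm{KL}(\mathrm{law}(Z)\|\nu)+\sum_v\mathbb E\,\mathrm{KL}(f_v\kappa_v\|g_{v,Z}).\tag{13}$$

The first terms of (12) and (13) are equal, which is why nothing is needed about $\nu$. Apply Lemma 9 conditionally on each $\mathcal F_v$, and then Minkowski's inequality:
$$\sqrt{\mathrm{KL}(P'\|Q)}\le\sqrt{\mathrm{KL}(P\|Q)}+24\Big((R+L)\sum_v\mathbb E\,\mathrm{KL}(\mu_v\|\pi_v)\Big)^{1/2}.$$
Here $\mu_v$ is the conditional density under $\mu$, evaluated along whichever of $Y$ and $Y'$ has law $\mu$. The sum equals $\mathrm{KL}(\mu\|\pi)$, because $\pi$ is a product. ∎

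#### 5.2.3 Proof of Lemma 11

Let $\mu_0=\mu$ and $\mu_k=\mu_{k-1}H_{S_k}$. Fix $k$ and write $S=S_k$. For a given $y_{S^c}$, let $\mu^y$, $P^y$ and $Q^y$ be the conditional laws on $S$ under $\mu_{k-1}$, $P^*$ and $Q$. Let $\pi^y$ be the product of the marginals of $P^y$.

The factors of $\pi^y$ are at most $e^Lb_v$, by averaging [Atail]. By (1),
$$\mathrm{KL}(\mu^y\|\pi^y)\le\mathrm{KL}(\mu^y\|P^y)+\tfrac1T,\qquad\mathrm{KL}(P^y\|\pi^y)\le\tfrac1T.$$
Applying Lemma 10 to $\mu^y$ and to $P^y$ gives
$$\Big|\sqrt{\mathrm{KL}(\mu^y\|Q^y)}-\sqrt{\mathrm{KL}(P^y\|Q^y)}\Big|\le48\sqrt{(R+L)\big(\mathrm{KL}(\mu^y\|P^y)+1/T\big)}.$$

The measures $\mu_{k-1}$ and $\mu_k$ have the same marginal on $S^c$. Under this marginal, the mean of $\mathrm{KL}(\mu^y\|P^y)$ is
$$\Delta_k=\mathrm{KL}(\mu_{k-1}\|P^*)-\mathrm{KL}(\mu_k\|P^*).$$
The chain rule and Minkowski's inequality therefore give
$$\Big|\sqrt{\mathrm{KL}(\mu_{k-1}\|Q)}-\sqrt{\mathrm{KL}(\mu_k\|Q)}\Big|\le48\sqrt{(R+L)(\Delta_k+1/T)}.$$
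Sum over $k$, and use Cauchy–Schwarz with $\sum_k\Delta_k\le\mathrm{KL}(\mu\|P^*)$. ∎

## Appendix A. Proofs for lattice fields

### A.1 Proof of Lemma 1

We adapt the block dynamics argument of Dyer et al. (2004) to fields that are not Markov. Averaging in [A⋆forget] shows that
$$|\log p^*(y_v\mid y_A)-\log p^*(y_v\mid y_{A'})|\le C_*\rho_*^k\tag{14}$$
whenever $A'\subset A$ and all sites of $A\setminus A'$ are at distance more than $k$ from $v$.

Let $\ell\ge1$ be the least integer with $C_*\rho_*^\ell\le n^{-5}$. Call a set *sparse* if its sites are at mutual distances more than $\ell$. By (14) and the chain rule, sparse sets satisfy (1) for every $T\le n^4$. They are also independent.

**Step 1: the influence of one site.** Let $U\subset V$, and let $y,y'$ differ only at $u\notin U$. We couple $H_U(y,\cdot)$ and $H_U(y',\cdot)$ by drawing the shells $U_j=\{v\in U:|v-u|=j\}$ from the outside in.

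Suppose that the two copies agree on the shells beyond $j$. Let $O$ be the union of those shells and $U^c\setminus\{u\}$. Bayes' formula and (14) give
$$p^*(y_{U_j}\mid y_O,y_u)=p^*(y_{U_j}\mid y_O)\,\frac{p^*(y_u\mid y_O,y_{U_j})}{p^*(y_u\mid y_O)}\ge e^{-C_*\rho_*^{j-1}}p^*(y_{U_j}\mid y_O),$$
and the same holds for $y'_u$. The copies can thus be made to agree on $U_j$, except with probability at most $C_*\rho_*^{j-1}$. They disagree at $v\in U$ with probability at most $a(|u-v|)$, where $a(k)=C_*\rho_*^{k-1}/(1-\rho_*)$.

Let $\mathrm{osc}_u$ denote the oscillation in coordinate $u$. For bounded $f$, we have shown that
$$\mathrm{osc}_u(H_Uf)\le\sum_vA^U_{uv}\,\mathrm{osc}_v(f),\qquad A^U_{uv}=\mathbf 1_{u\notin U}\big(\mathbf 1_{v=u}+\mathbf 1_{v\in U}\,a(|u-v|)\big).$$

**Step 2: block updates mix.** Fix an integer $r\ge2d\sum_{z\in\mathbb Z^d\setminus\{0\}}|z|\,a(|z|)$. Let $U$ be the trace on $V$ of a uniformly random translate of $\{1,\dots,r\}^d+(r+\ell)\mathbb Z^d$. Then
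$$\mathbb P(u\in U)=\frac{r^d}{(r+\ell)^d},\qquad\mathbb P(v\in U,\ u\notin U)\le\frac{d\,|u-v|\,r^{d-1}}{(r+\ell)^d}.$$
The row sums of $\mathbb EA^U$ are therefore at most $1-\frac12(r+\ell)^{-d}$.

Take $k_1=\lceil6(r+\ell)^d\log n\rceil$ independent copies $U^1,\dots,U^{k_1}$ of $U$. The sum of the entries of $A^{U^1}\cdots A^{U^{k_1}}$ has mean at most $n^{-2}$. Hence, for some deterministic choice of these sets, any two rows of $H_{U^1}\cdots H_{U^{k_1}}$ are within $n^{-2}$ in total variation.

**Step 3: replacing blocks by sparse sets.** Split such a set $U$ into $r^d$ sparse sets, according to the position of a site in its cube. Let $\Phi$ be the product of their kernels $H_S$.

Let $\tilde H_S$ redraw the sites $v\in S$ independently, each conditionally on $U^c$ and the other sites of its own cube. Distinct cubes are at distance more than $\ell$. By (14), $H_S(y,\cdot)$ and $\tilde H_S(y,\cdot)$ are within $n^{-4}$.

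Under the kernels $\tilde H_S$, the cubes evolve independently given $y_{U^c}$. By (14) with $k=0$, one sweep of a cube dominates $e^{-C_*r^d}$ times the product of the marginals $p^*(y_v)$. Put $k_2=\lceil4e^{C_*r^d}\log n\rceil$. For $y,y'$ agreeing outside $U$ and large $n$,
$$\|\Phi^{k_2}(y,\cdot)-\Phi^{k_2}(y',\cdot)\|_{TV}\le n^{-3}+2k_2r^dn^{-4}\le2n^{-3}.$$
Since $H_U=H_U\Phi^{k_2}$, averaging over $y'$ shows that $\Phi^{k_2}(y,\cdot)$ is within $2n^{-3}$ of $H_U(y,\cdot)$.

Make this replacement for each $U^i$. We obtain a schedule of length $T=k_1k_2r^d\le C(\log n)^{d+2}$. Any two rows of its kernel are within $n^{-2}+4k_1n^{-3}$, which is at most $1/n$ for large $n$. ∎

### A.2 Proof of Lemma 2

Let $\partial v$ be the set of neighbors of $v$. The density $p^*(y_v\mid y_A)$ is the conditional mean, given $y_A$, of a function of $X_{\partial v}$ with values in $[e^{-4dJ},e^{4dJ}]\,\bar\gamma_v(y_v)$. The difference in [A⋆forget] is thus at most $e^{8dJ}\tau$, where $\tau$ is the total variation distance between the laws of $X_{\partial v}$ given $y_A$ and given $y'_A$.

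These are marginals of two Markov fields with the same interactions. Their single-site weights agree within distance $k$ of $v$. We must show that $\tau$ decays exponentially in $k\ge1$.

Two densities whose log-ratio has oscillation at most $4J$ are within $\tanh J$ in total variation. So changing one neighbor moves the conditional law of a site by at most $\tanh J$, whatever the weights.

(a) Change the weights on the right of $v$, and then those on the left. In each case, the field read from that side towards $v$ is a Markov chain whose kernels contract by $\tanh J$. Hence $\tau\le2(\tanh J)^k$.

(b) With $c=2d\tanh J<1$, Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) gives $\tau\le2d\,c^k/(1-c)$.

(c) Both fields lie stochastically between those obtained by fixing all spins outside the ball of radius $k$ to $-1$ and to $+1$. Therefore
$$\tau\le\sum_{u\in\partial v}\big(\langle X_u\rangle^+-\langle X_u\rangle^-\big).$$
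Ding, Song and Sun (2023, Theorem 1.1) prove that, on any finite ferromagnetic graph, each such difference is largest when the external field vanishes. By Griffiths' inequalities, it is then at most twice the magnetization at the center of $[-(k-1),k-1]^d$ with plus boundary condition. For $\beta<\beta_c$ this decays exponentially (Aizenman, Barsky and Fernández, 1987; see Corollary 1.6 of Ding, Song and Sun). ∎

## Appendix B. Proofs of the rates and lower bounds

### B.1 Proof of Corollary 6

**Upper bound.** Lemmas 1 and 2 give $T=O((\log n)^{d+2})$. The emission densities of the models are at least $n^{-2}$. By Lemma 3, we may take $R=e^{8dJ}$ and $L=O(\log n)$. Thus $\Gamma=O((\log n)^{d+3})$.

The parameters $(\phi,\theta,u)$ range over a product of supremum norm balls, of total dimension $m=dK^2+K+KM\ge3$. Moving them by $\varepsilon$ changes $\log q$ by at most $2(d+2)n\varepsilon$. For large $n$, the volumetric bound gives nets of cardinality at most $n^{3m}$. So [Aentropy] holds with $D_{K,M}=4m\log n$, and the penalty is that of Theorem 4(ii).

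By Jackson's theorem, there are polynomials $u_x$ of degree less than $M$ with $\|u_x-\log\gamma_x^*\|_\infty\le CM^{-s}$. They are admissible for large $n$. Hoeffding's lemma gives $\mathrm{KL}(\gamma^*_x\|\gamma_x)\le CM^{-2s}$ for $\gamma_x\propto e^{u_x}$.

Let $Q$ have these emission densities and the true hidden field. Data processing gives $\mathbf K(Q)\le\max_x\mathrm{KL}(\gamma_x^*\|\gamma_x)$. Apply Theorem 4(ii) with $K=K^*$ and $M=\lceil n^{1/(2s+1)}\rceil$.

**Lower bound.** Keep this $M$. Split $[0,1]$ into $M$ equal intervals, and each of those into $K^*+2$ equal parts. In the $j$th interval, combine rescaled copies of a fixed smooth bump, one on each part. Choose a unit vector of coefficients so that the resulting function $\psi_j$ is orthogonal to $1,\gamma_1^*,\dots,\gamma^*_{K^*}$. Then $\|\psi_j\|_2^2=c_0/M$ for a constant $c_0>0$.

For $\omega$ uniform on $\{\pm1\}^M$, let $P_\omega$ have the emission densities
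$$\gamma_x^*+\varepsilon\sum_j\omega_j\psi_j,\qquad\varepsilon=\tau M^{-s}.$$
For a small constant $\tau>0$, they lie in the prescribed neighborhood. Let $I_k$ be the mutual information between $\omega$ and $k$ independent draws from $P_\omega$. Data processing gives
$$I_1\le\mathbb E\,\mathrm{KL}(P_\omega\|P^*)\le Cn\varepsilon^2\le M/10,$$
after decreasing $\tau$ if necessary.

By orthogonality, $\mathbb E[\psi_j(Y_v)\mid X,\omega]=\varepsilon\omega_jc_0/M$, whatever the value of $X$. Given $\omega$, the sum of $\psi_j(Y_v)$ over all sites of the $k$ draws thus has mean $kn\varepsilon\omega_jc_0/M$ and variance at most $Ckn/M$. By Chebyshev's inequality, its sign differs from $\omega_j$ with probability at most $C/(k\tau^2)$.

For a large constant $k$, this probability is at most $1/10$. Fano's inequality and the independence of the $\omega_j$ then give $I_k\ge M/3$. The increments of $I_k$ are nonincreasing, so
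$$I_2-I_1\ge\frac{I_k-I_1}{k-1}\ge cM.$$
Finally, $I_2-I_1$ is the Bayes risk, from one draw, for the loss $\mathrm{KL}(P_\omega\|\hat Q)$. Dividing by $n$ finishes the proof. ∎

### B.2 Proof of Proposition 7

For $\beta<\beta_c$, use the single model $\{Q_+,Q_-\}$, with $R=1$, $L=3$ and $D=1$. Apply Lemmas 1 and 2, and integrate Theorem 4(i) over $t$.

Now let $\beta\ge\beta_c$. Put $W=\sum_vX_v$, $\sigma^2=\mathbb E_0W^2\ge n$ and $\Lambda(h)=\log\mathbb E_0e^{hW}$, where $\mathbb E_0$ refers to zero field. Take $h=1/\sigma$. The inequality of Griffiths, Hurst and Sherman (1970) says that $\Lambda'$ is concave on $[0,\infty)$, so $\Lambda(h)\le1/2$. By symmetry, $\Lambda(h)\ge\log(3/2)$. By convexity, $\Lambda'(h)\ge\sigma\log(3/2)$.

The hidden laws with fields $h$ and $-h$ have Hellinger affinity $e^{-\Lambda(h)}\ge e^{-1/2}$, and adding noise can only increase it. By Le Cam's inequality, any estimator picks the wrong sign with probability at least $1/(4e)$ under one of $P_{h}$ and $P_{-h}$.

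A wrong choice increases $n\mathbf K$ by $\Lambda'(h)$, while $\min_\pm\mathbf K(Q_\pm)\le3$. If $A$ is attainable, the choice $\eta=\sqrt{A/n}$ gives
$$\frac{\sigma\log(3/2)}{4e}\le3\eta n+\frac A\eta=4\sqrt{An}.$$
Hence $A\ge c\,\sigma^2/n$.

It remains to bound $\sigma^2$. For $\beta\ge\beta_c$, the zero field Ising model on $[-k,k]^d$ with free boundary condition satisfies $\sum_{|u|=k}\langle X_0X_u\rangle\ge c(d)>0$ for every $k$ (Lieb, 1980; Duminil-Copin and Tassion, 2016). By Griffiths' inequalities, correlations are nonnegative and increase with the volume. Sum over $k<N/4$ and over the sites $v$ at distance at least $N/4$ from $\mathbb Z^d\setminus V$. This gives $\sigma^2\ge c\,nN$, and so $A\ge c\,n^{1/d}$. ∎
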